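\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Precautionary Alarms and Creeping]{Precautionary Alarms and Creeping through Curved Boundaries in Multidimensional Jump Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A breach of a capital requirement can be announced at negligible cost when the state of the bank creeps into the forbidden set, that is, reaches it without a jump. For a real L\'evy process, the test of Millar and Vigon decides whether this can happen. We obtain the corresponding criterion in every dimension. Let $\diff Y=b(Y)\diff t+\diff X$, where $X$ is an arbitrary L\'evy process in $\R^d$ and $b$ is $C^1$ with bounded derivative. Let $D$ be a semiconvex open set, for example a convex set or a $C^{1,1}$ domain, and let $Y_0$ have a positive density on $D$. Then the creeping part of the exit law is equivalent to surface measure on the set of boundary points at which the normal component of the process, with its drift frozen, passes the one-dimensional test. We also give a formula for its density. No symmetry, scaling or nondegeneracy of $X$ is needed. The criterion fails for a domain that is $C^{1,\beta}$ for all $\beta<1$. As a consequence, we find the limit of the optimal risk in a multidimensional version of the alarm problem of Egami and Yamazaki as early action becomes infinitely costly.
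\end{abstract}

\maketitle

\noindent{\small\textbf{Key words:} Credit risk management; L\'evy processes; Creeping; Exit distributions; Optimal stopping\\
Mathematics Subject Classification (2020): Primary: 60G51; Secondary: 60G40, 60J45, 60J76}

\section{Introduction}

A bank that is about to breach a capital requirement would like to know it beforehand. Egami and Yamazaki \cite{EY} turned this into an optimal stopping problem: an alarm should precede the breach, but the time by which it does so is costly. For two classes of real L\'evy processes they showed that the alarm should be raised at a threshold. When early action is expensive, the threshold can collapse to zero. The optimal risk is then the discounted probability of \emph{jumping} over the regulatory level, while breaches that occur by \emph{creeping} are announced free of charge.

Actual requirements involve several quantities at once. The acceptable states form a region of $\R^d$, which is curved where the required capital is a nonlinear function of the exposures and has edges where two requirements bind. To know which breaches can be announced, we must know when, and where, a multidimensional jump process leaves a region through its boundary. Millar \cite{M75} studied this question in 1975. It does not reduce to dimension one in any evident way. The distance to a curved boundary is in general not Markov, and the answer for a half-space can change under an arbitrarily small rotation.

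In this paper we show that the tangent half-space nevertheless decides the matter, at almost every boundary point and for every L\'evy process, provided that the region is semiconvex and the initial state has a positive density.

\subsection{Problem}\label{ss:problem}
Let $X$ be a L\'evy process in $\R^d$ with $X_0=0$ and
\[
\log\E e^{i\xi\cdot X_1}=ic\cdot\xi-\tfrac12\xi\cdot\Sigma\xi+\int\big(e^{i\xi\cdot y}-1-i\xi\cdot y1_{\{|y|\le1\}}\big)\Pi(\diff y).
\]
The triplet $(c,\Sigma,\Pi)$ is arbitrary. The state of the bank is
\[
Y_t=Y_0+\int_0^tb(Y_s)\diff s+X_t,\qquad t\ge0,
\]
where $Y_0$ is independent of $X$. The drift $b:\R^d\to\R^d$, which accounts for interest and payouts, is $C^1$ with bounded derivative.

The acceptable states form a nonempty open set $D$. Write $x=(x',x_d)\in\R^{d-1}\times\R$ and
\[
D_g:=\{x:\varphi(x)<0\},\qquad \varphi(x):=x_d+g(x').
\]
We assume that $D$ is \emph{semiconvex}: near each boundary point it coincides, in suitable orthonormal coordinates, with some $D_g$, where $g$ is Lipschitz and $g+K|\cdot|^2$ is convex for a constant $K\ge0$. Convex sets and $C^{1,1}$ domains are semiconvex. So is a set $\{\rho_1<0,\dots,\rho_k<0\}$ with $\rho_i\in C^{1,1}$, provided that at each boundary point all binding $\rho_i$ have negative derivative in a common direction. We write $\sigma$ for surface measure on $\partial D$ (counting measure if $d=1$). The outer unit normal $n(z)$ exists for $\sigma$-almost every $z$.

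The \emph{violation time} and the \emph{creeping event} are
\[
\theta:=\inf\{t\ge0:Y_t\notin D\},\qquad \cC:=\{\theta<\infty,\ \Delta X_\theta=0\}.
\]
We write $\p^x$ when $Y_0=x$, and $\p^p$ when $Y_0$ has a density $p$ on $D$. Let $\cS$ be the set of stopping times $\tau\le\theta$. As in \cite{EY}, an alarm $\tau\in\cS$ is charged its violation risk plus $\gamma>0$ times its regret:
\begin{equation}\label{eq:U}
U(\tau,\gamma):=\E^p\big[e^{-q\theta};\tau=\theta<\infty\big]+\gamma\,\E^p\int_\tau^\theta e^{-qt}h(Y_t)\diff t .
\end{equation}
Here $q>0$, and $h:D\to(0,\infty)$ is a Borel function with $\E^p\int_0^\theta e^{-qt}h(Y_t)\diff t<\infty$.

As $\gamma\to\infty$, the risk that can be removed by an alarm decreases to $\E^p[e^{-q\theta};\cC]$ (Proposition \ref{prop:alarm}). Our problem is therefore to find the law of $(\theta,Y_\theta)$ on $\cC$. To each boundary point with a normal we attach the real L\'evy process
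\begin{equation}\label{eq:Z}
Z^z_t:=n(z)\cdot\big(X_t+b(z)t\big),\qquad\text{and we set}\qquad \Gamma:=\{z\in\partial D: Z^z\text{ creeps upward}\}.
\end{equation}
The set $\Gamma$ is explicit in terms of $b$ and the triplet; see Section \ref{ss:linear}. Our main result, Theorem \ref{thm:main}, gives a formula for the law in question. It shows that if $p>0$ almost everywhere on $D$, then for all Borel sets $B\subset\partial D$,
\begin{equation}\label{eq:criterion}
\p^p(\cC,\ Y_\theta\in B)>0\quad\Longleftrightarrow\quad\sigma(B\cap\Gamma)>0 .
\end{equation}
The same holds from a fixed starting point if the expected occupation measure before $\theta$ is equivalent to Lebesgue measure on $D$. We do not determine the optimal alarm for a general finite $\gamma$.

\subsection{Literature review}
Whether default can be anticipated is a basic distinction between credit risk models; see Duffie and Lando \cite{DL}, and Guillaume \cite{Gui} for a recent treatment of the predictable and inaccessible parts of a passage time. The criterion \eqref{eq:U}, and the observation that a vanishing threshold leaves only the risk of a jump, come from \cite{EY}.

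Creeping of real L\'evy processes was analyzed by Millar \cite{M73} and Rogers \cite{Rog}. Vigon \cite{Vig} completed the criterion with an integral test on the L\'evy measure, and Griffin and Maller \cite{GM} found the law of the creeping time. Chaumont and Pellas \cite{CP} obtained formulas for creeping through monotone curves, for bivariate subordinators and for real processes at their supremum, assuming continuous renewal densities. They also raised the question of creeping for Ornstein--Uhlenbeck processes.

In several dimensions, the jump part of the exit law is given by the formula of Ikeda and Watanabe \cite{IW}. For the boundary part, the closest earlier work is Millar \cite{M75}, which gives criteria for certain classes of processes and sets. Bogdan \cite{Bog} and Sztonyk \cite{Szt} showed that the boundary of a Lipschitz domain is not hit on exit by rotation invariant stable processes, and by a wider class of pure jump processes, respectively. Wu \cite{Wu} treats stable processes in rough sets. These papers allow rougher boundaries than we do, but restrict the process. We know of no published necessary and sufficient condition covering all L\'evy processes, even for a ball.

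That the normal direction should govern boundary behavior is a familiar principle. For degenerate diffusions it underlies the classification of Fichera \cite{Fic}; see also Stroock and Varadhan \cite{SV}. For stable operators it appears in the boundary regularity theory of Dipierro et al.\ \cite{DRSV}. Ivanovs and Th{\o}stesen \cite{IT} describe a L\'evy process near its extreme point in a fixed direction.

Our formula has the form of the crossing formulas of Belyaev \cite{Bel} and Durbin \cite{Dur}: a flux through the boundary, multiplied by the indicator of no earlier exit. We borrow the classical device of integrating over the starting point (Spitzer \cite{Spi}), and the envelopes of paraboloids used in the theory of viscosity solutions. The main new step is Lemma \ref{lem:records}. It bounds the effect of curvature by a quadratic variation taken along record times. These are stopping times, so the bound can be estimated for every L\'evy process.

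\subsection{Outline}
Section \ref{sec:model} reduces the alarm problem to creeping and introduces the measures that we compare. Section \ref{sec:levy} treats a constant drift. Section \ref{sec:general} treats a general drift and contains the main theorem. Section \ref{sec:examples} gives examples, including one that shows the need for our regularity assumption. The longer proofs are in the appendix.

\section{Mathematical Model}\label{sec:model}

\subsection{Reduction to creeping}
Consider the threshold alarms $\tau_A:=\inf\{t\ge0:\operatorname{dist}(Y_t,D^c)\le A\}$, $A>0$, and put
\[
\kappa(x):=\Pi\{y:x+y\notin D\},\qquad R_\infty:=\E^p\big[e^{-q\theta};\theta<\infty,\ \Delta X_\theta\ne0\big].
\]

\begin{proposition}\label{prop:alarm}
For every $\gamma>0$,
\[
R_\infty-\E^p\int_0^\theta e^{-qt}(\kappa-\gamma h)^+(Y_t)\diff t\ \le\ \inf_{\tau\in\cS}U(\tau,\gamma)\ \le\ \lim_{A\downarrow0}U(\tau_A,\gamma)=R_\infty .
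\]
The infimum tends to $R_\infty$ as $\gamma\to\infty$, and equals $R_\infty$ if $\kappa\le\gamma h$ on $D$.
\end{proposition}

\begin{proof}
Given the path of $X$, both $Y_t$ and $Y_{t-}$ are diffeomorphic images of $Y_0$. There are countably many jumps and $\partial D$ is Lebesgue null. Hence, almost surely, $Y$ never jumps from or onto $\partial D$. For $t<\theta$ the set $\{Y_s:s\le t\}$ is then relatively compact in $D$, and so is $\{Y_s:s<\theta\}$ if $\theta$ is a jump time. Thus $\tau_A\uparrow\theta$ as $A\downarrow0$, with $\tau_A=\theta$ eventually if $\theta$ is a jump time. On $\cC$ we have $\tau_A<\theta$ for all $A$. Dominated convergence gives $U(\tau_A,\gamma)\to R_\infty$.

For $\tau\in\cS$, the compensation formula gives
\[
\E^p\big[e^{-q\theta};\tau=\theta<\infty,\ \Delta X_\theta\neq0\big]=\E^p\int_0^\tau e^{-qt}\kappa(Y_t)\diff t .
\]
For $\tau=\theta$ this is $R_\infty\le1$. Hence $U(\tau,\gamma)\ge R_\infty-\E^p\int_\tau^\theta e^{-qt}(\kappa-\gamma h)(Y_t)\diff t$, which implies the lower bound. The limit in $\gamma$ follows by dominated convergence, because $h>0$.
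\end{proof}

The proof also shows that $\cC=\{\theta<\infty,\ Y_\theta\in\partial D\}$ almost surely under $\p^p$.

\subsection{Exit measures}
In this subsection we fix a path of $X$, and $D$ may be any open set. Let $\T:=\{t>0:\Delta X_t=0\}$. For $s\ge0$ and $y\in\R^d$, let $(Y^{s,y}_t)_{t\ge0}$ solve
\[
Y^{s,y}_t=y+\int_s^tb(Y^{s,y}_r)\diff r+X_t-X_s .
\]
For $t<s$ this runs the dynamics backward. Since $Y^{s,y}-X$ solves an ordinary differential equation, $y\mapsto Y^{s,y}_t$ is a diffeomorphism with Jacobian
\[
J^{s,y}_t:=\exp\int_s^t\operatorname{div}b(Y^{s,y}_r)\diff r .
\]
Writing $\theta$ for the first time after $s$ at which $Y^{s,y}\notin D$, define a measure on $(s,\infty)\times\R^d$ by
\[
\tilde\mu^s_D(F):=\int_DF(\theta,Y^{s,y}_\theta)\,J^{s,y}_\theta\,1_{\{\theta<\infty\}}\diff y .
\]
It is finite on bounded sets. Its restriction $\mu^s_D$ to $\T\times\R^d$ records the creeping exits and is carried by $\T\times\partial D$. Put
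\[
\chi^s(t,z):=1\{Y^{t,z}_r\in D\text{ for all }r\in[s,t)\}.
\]
For $s\le s'$, the change of variable $y\mapsto Y^{s,y}_{s'}$ gives
\begin{equation}\label{eq:restart}
\mu^s_D=\chi^s\,\mu^{s'}_D\qquad\text{on }(s',\infty)\times\R^d .
\end{equation}
So a later start can only add exits. Let $[t]_k$ be the largest multiple of $2^{-k}$ strictly below $t$. Let $\mu_{D,k}$ be the measure that agrees with $\mu^s_D$ on $(s,s+2^{-k}]\times\R^d$ for each multiple $s$ of $2^{-k}$. By \eqref{eq:restart}, these measures increase with $k$. We call
\[
\mu_D:=\lim_{k\to\infty}\mu_{D,k}
\]
the \emph{local exit measure}. All these objects depend measurably on the path.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item We have $\mu^0_D=\chi^0\mu_D$. The measure $\mu_D$ is $\sigma$-finite, and is carried by the points $(t,z)\in\T\times\partial D$ such that $\chi^s(t,z)=1$ for some $s<t$.
\item If $D_1,D_2,O$ are open and $D_1\cap O\subset D_2$, then $\mu_{D_1}\le\mu_{D_2}$ on $(0,\infty)\times(O\cap\partial D_1\cap\partial D_2)$.
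\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:restart}, $\mu^0_D=\chi^0\mu_{D,k'}$ and $\mu_{D,k}=\chi^{[t]_k}\mu_{D,k'}$ for all $k'\ge k$. Let $k'\to\infty$, and recall that each $\mu_{D,k}$ is finite on bounded sets.

(2) Let $S_k$ be the set of $(t,z)\in\T\times(O\cap\partial D_1\cap\partial D_2)$ such that $Y^{t,z}_r\in O$ for $[t]_k\le r\le t$. A trajectory that starts at time $[t]_{k'}$, where $k'\ge k$, and leaves $D_1$ at $(t,z)\in S_k$, also leaves $D_2$ at $(t,z)$. Hence $\mu_{D_1}\le\mu_{D_2}$ on $S_k$. The sets $S_k$ increase to $\T\times(O\cap\partial D_1\cap\partial D_2)$, because trajectories are continuous at times in $\T$.
\end{proof}

We shall compare exit measures by first observing the process on a grid. For $\delta>0$ and $l\ge1$, let $t_j:=j\delta2^{-l}$, $0\le j\le2^l$.

\begin{lemma}\label{lem:grid}
Suppose that $g$ is Lipschitz, or that $g$ is locally Lipschitz and $b$ is constant. There is $\delta_0>0$, not depending on the path, such that for $\delta\le\delta_0$ and $F\in C_c([0,\delta]\times\R^d)$,
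\[
\sum_{j\ge1}\int F(t_j,y)\,1\big\{\varphi(y)\ge0,\ \varphi(Y^{t_j,y}_{t_i})<0\text{ for all }i<j\big\}\diff y\ \xrightarrow{l\to\infty}\ \int_{(0,\delta]\times\R^d}F\,\diff\tilde\mu^0_{D_g}.
\]
\end{lemma}

\subsection{A single linear requirement}\label{ss:linear}
Let $Z_t=N\cdot X_t+at$, with $N\in\R^d$ and $a\in\R$. Apply the construction above to the real path $Z$, with no additional drift and with the domain $(-\infty,0)$, and drop the space variable. Then $\tilde\mu^s$ is the Stieltjes measure of $t\mapsto\sup_{[s,t]}Z$, and $\mu^s$ is its diffuse part. We denote the local exit measure by $L[Z]$. In words, $L[Z]$ is the continuous growth of the running maximum of $Z$, when that maximum is restarted on finer and finer partitions. Note that $L[rZ]=rL[Z]$ for $r>0$.

\begin{lemma}\label{lem:drift}
If $Z'_t=Z_t+\eps t$ with $\eps\ge0$, then $L[Z]\le L[Z']\le L[Z]+\eps\,\diff t$.
\end{lemma}

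\begin{proof}
The grid approximation of Lemma \ref{lem:grid} puts mass $\min_{i<j}(Z_{t_j}-Z_{t_i})^+$ at time $t_j$. This does not decrease when $Z$ is replaced by $Z'$. So on $(0,\delta]$ the Stieltjes measure of the maximum of $Z'$ dominates that of $Z$, and the difference has mass $\sup_{[0,\delta]}Z'-\sup_{[0,\delta]}Z\le\eps\delta$. Restrict to $\T$ and apply this on each interval of the $k$-th dyadic partition. Now let $k\to\infty$, using Fatou's lemma for the densities with respect to $L[Z]+L[Z']$. We find that $L[Z']$ is the sum of $L[Z]$ and a measure giving mass at most $\eps|I|$ to each dyadic interval $I$.
\end{proof}

A real L\'evy process \emph{creeps upward} if, for some and then for every $y>0$, it has positive probability of being equal to $y$ at its first passage above $y$. The total mass of $\mu^0$ is the Lebesgue measure of the levels passed in this way. By the stationarity of the increments,
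\begin{equation}\label{eq:Lzero}
\p(L[Z]\ne0)>0\quad\Longleftrightarrow\quad Z\text{ creeps upward}.
\end{equation}
We now apply the test of Millar \cite{M73} and Vigon \cite{Vig} (see \cite[Theorem 7.11]{Kyp}) to $Z^z$. Write $n=n(z)$ and $\Pi^\pm_n(r):=\Pi\{y:\pm n\cdot y>r\}$. Then $z\in\Gamma$ if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $\Sigma n\neq0$;
\item[(b)] $\Sigma n=0$, $\int_{|y|\le1}|n\cdot y|\,\Pi(\diff y)<\infty$, and $n\cdot(c+b(z))>\int_{|y|\le1}n\cdot y\,\Pi(\diff y)$;
\item[(c)] $\Sigma n=0$, $\int_{|y|\le1}|n\cdot y|\,\Pi(\diff y)=\infty$, and
\begin{equation}\label{eq:vigon}
\int_0^1\frac{r\,\Pi_n^+(r)}{\int_0^r\int_v^1\Pi^-_n(s)\,\diff s\,\diff v}\,\diff r<\infty .
\end{equation}
\end{enumerate}
The integral in \eqref{eq:vigon} is understood to be infinite if $\Pi_n^-\equiv0$.

\section{The L\'evy Case}\label{sec:levy}

In this section $b$ is constant. We absorb it into $X$ and take $b=0$. We also take $D=D_g$ with $g$ locally Lipschitz, and $d\ge2$, since Proposition \ref{prop:levy} below holds by definition when $d=1$. We identify $u\in\R^{d-1}$ with the boundary point $z(u):=(u,-g(u))$, and write
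\[
N(u):=(\nabla g(u),1),\qquad\mu_g:=\mu_{D_g},\qquad\nu_g(\diff t,\diff u):=L[N(u)\cdot X](\diff t)\,\diff u .
\]
Since $n=N/|N|$ and $\sigma(\diff z)=|N|\diff u$, we have $\nu_g=L[Z^z](\diff t)\sigma(\diff z)$. Our aim is to prove $\mu_g=\nu_g$. Throughout, $Q$ denotes a nonnegative quadratic form on $\R^{d-1}$, identified with its matrix, and $\Sigma'$ is the upper left $(d-1)\times(d-1)$ block of $\Sigma$.

\subsection{Flattening the boundary}
Let $f_0=0,f_1,\dots,f_M$ be points of $\R^d$, which will be the values of $X$ on the grid. For $0<\lambda\le1$ and $1\le j\le M$, put
\[
m^\lambda_j(u):=\min_{i<j}\Big(-\tfrac1\lambda\,\varphi\big(z(u)+\lambda(f_i-f_j)\big)\Big)^+,\qquad m^0_j(u):=\min_{i<j}\big(N(u)\cdot(f_j-f_i)\big)^+ .
\]
If we integrate out $y_d$ in Lemma \ref{lem:grid}, the grid measure at time $t_j$ becomes $m^1_j(u)\diff u$. For the tangent half-spaces it becomes $m^0_j(u)\diff u$. The parameter $\lambda$ interpolates between the two.

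For $w\in\R^{d-1}$, let $0=T_0<T_1<\cdots$ be the indices at which the finite sequence
\begin{equation}\label{eq:seq}
S_j:=\varphi\big((w,0)+\lambda f_j\big),\qquad0\le j\le M,
\end{equation}
strictly exceeds all its earlier values, and put
\[
V(\lambda,w):=\sum_{i\ge1}Q\big(f'_{T_i}-f'_{T_{i-1}}\big).
\]

\begin{lemma}\label{lem:records}
Let $|f_j|\le r$ for all $j$. Let $O\subset\R^{d-1}$ be open, and let $O_r$ be its $r$-neighborhood. If $g+Q$ is convex, then
\[
\sum_j\int_O\big(m^1_j(u)-m^0_j(u)\big)^+\diff u\le\int_0^1\int_{O_r}V(\lambda,w)\,\diff w\,\diff\lambda .
\]
If $g-Q$ is concave, the same bound holds with $m^1_j$ and $m^0_j$ interchanged.
\end{lemma}

\begin{proof}
Suppose that $g+Q$ is convex and that $g$ is differentiable at $u$. With $y=f_i-f_j$, let
\[
a_{ij}(\lambda):=-\tfrac1\lambda\varphi\big(z(u)+\lambda y\big)=-y_d-\frac{g(u+\lambda y')-g(u)}\lambda .
\]
This function is locally Lipschitz on $(0,1]$ and tends to $-N(u)\cdot y$ as $\lambda\downarrow0$. Since $\lambda\mapsto g(u+\lambda y')+\lambda^2Q(y')$ is convex, its difference quotient at $0$ is nondecreasing. That is, $a_{ij}(\lambda)-\lambda Q(y')$ is nonincreasing, so $\partial_\lambda a_{ij}\le Q(f'_j-f'_i)$ almost everywhere.

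Now $m^\lambda_j=\min_{i<j}a_{ij}(\lambda)^+$. For almost every $\lambda$, its derivative is zero if $m_j^\lambda=0$, and otherwise equals $\partial_\lambda a_{ij}$ for every minimizing index $i$. Let $i^*$ be the smallest minimizing index. Then
\begin{equation}\label{eq:interp}
\big(m^1_j(u)-m^0_j(u)\big)^+\le\int_0^11_{\{m^\lambda_j(u)>0\}}\,Q(f'_j-f'_{i^*})\,\diff\lambda .
\end{equation}
Integrate over $u\in O$ and, for fixed $\lambda$ and $j$, substitute $u=w+\lambda f'_j$. Then $w\in O_r$, and
\[
a_{ij}(\lambda)=(S_j-S_i)/\lambda,
\]
where the sequence \eqref{eq:seq} is the same for all $j$. The indicator in \eqref{eq:interp} says that $j$ is a record index of this sequence, and $i^*$ is then the preceding record index. Summing over $j$ gives the bound. If $g-Q$ is concave, then $\partial_\lambda a_{ij}\ge-Q(f_j'-f_i')$, and the rest is unchanged.
\end{proof}

\subsection{Comparison with the tangent half-spaces}
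When $f_j=X_{t_j}$, the record indices are stopping times for each fixed $(\lambda,w)$. The mean of $V$ is therefore controlled by a variance, however fine the grid is. On short time intervals only the Gaussian variance matters, and it can leave an error only on the \emph{characteristic set}
\[
\cZ_g:=\{u:\ g\text{ is differentiable at }u\text{ and }\Sigma N(u)=0\}.
\]

\begin{lemma}\label{lem:compare}
If $g+Q$ is convex, then almost surely
\[
\mu_g\le\nu_g+2\tr(Q\Sigma')\,1_{\cZ_g}(u)\,\diff t\,\diff u .
\]
If $g-Q$ is concave, the same holds with $\mu_g$ and $\nu_g$ interchanged.
\end{lemma}

At almost every point of $\cZ_g$, the boundary has no curvature in the Gaussian directions. We can therefore touch it from both sides by graphs for which $\tr(Q\Sigma')$ is as small as we wish. This removes the error term.

\begin{proposition}\label{prop:levy}
If $b$ is constant and $g+K|\cdot|^2$ is convex for some $K\ge0$, then almost surely
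\[
\mu_{D_g}(\diff t,\diff z)=L[Z^z](\diff t)\,\sigma(\diff z).
\]
\end{proposition}

\section{The Case of a State-Dependent Drift}\label{sec:general}

\subsection{Freezing the drift}
Let $g$ be Lipschitz, let $C$ be the Lipschitz constant of $\varphi$, and let $e_d$ be the last coordinate vector. We write $\mu_g[b]$ for the local exit measure of $D_g$ under the drift $b$.

\begin{lemma}\label{lem:freeze}
Let $z_0\in\partial D_g$ and $\eps>0$, and consider the constant drifts $b^\pm:=b(z_0)\pm C\eps e_d$. There is an open ball $O$ centered at $z_0$ on which $|b-b(z_0)|\le\eps$ and such that, for every path,
\[
\mu_g[b^-]\le\mu_g[b]\le\mu_g[b^+]\qquad\text{on }(0,\infty)\times O .
\]
\end{lemma}

\subsection{The law of a creeping exit}
Recall $Z^z$ and $\Gamma$ from \eqref{eq:Z}, and the description of $\Gamma$ by conditions (a)--(c) of Section \ref{ss:linear}.

\begin{theorem}\label{thm:main}
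Let $X$ be any L\'evy process in $\R^d$, let $b$ be $C^1$ with bounded derivative, and let $D$ be a semiconvex open set.
\begin{enumerate}
\item Almost surely, $\mu_D(\diff t,\diff z)=L[Z^z](\diff t)\,\sigma(\diff z)$. For every probability density $p$ on $D$ and every Borel function $F\ge0$,
\begin{equation}\label{eq:main}
\E^p\big[F(\theta,Y_\theta);\cC\big]=\int_\Gamma\E\Big[\int_0^\infty F(t,z)\,p(Y^{t,z}_0)\,J^{t,z}_0\,\chi^0(t,z)\,L[Z^z](\diff t)\Big]\sigma(\diff z).
\end{equation}
\item If $p>0$ almost everywhere on $D$, then $\p^p(\cC,\ Y_\theta\in\cdot\,)$ is equivalent to the restriction $\sigma|_\Gamma$. In particular, $\p^p(\cC)>0$ if and only if $\sigma(\Gamma)>0$.
\item Let $x\in D$ and $G(x,\cdot):=\E^x\int_0^\theta e^{-t}1_{\{Y_t\in\cdot\}}\diff t$. If $G(x,\cdot)$ is absolutely continuous, then $\p^x(\cC,\ Y_\theta\in\cdot\,)$ is absolutely continuous with respect to $\sigma|_\Gamma$. If $G(x,\cdot)$ is equivalent to Lebesgue measure on $D$, then $\p^x(\cC,\ Y_\theta\in\cdot\,)$ is equivalent to $\sigma|_\Gamma$.
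\end{enumerate}
\end{theorem}

\begin{proof}
(1) Cover $\partial D$ by countably many neighborhoods in which $D$ coincides with some $D_g$. By Lemma \ref{lem:local}(2), used in both directions, it suffices to prove the first identity for $D=D_g$, with $g$ Lipschitz and $g+K|\cdot|^2$ convex. In the coordinate $u$, its right side is
\[
\nu_g[b]:=L\big[N(u)\cdot X_t+N(u)\cdot b(z(u))\,t\big](\diff t)\,\diff u .
\]
Take $b^\pm$ and $O$ from Lemma \ref{lem:freeze}. Since $N\cdot e_d=1$ and $|N|\le C$, for $z(u)\in O$ we have
\[
N(u)\cdot b^-\le N(u)\cdot b(z(u))\le N(u)\cdot b^+=N(u)\cdot b^-+2C\eps .
\]
On $(0,\infty)\times O$, Lemma \ref{lem:drift} therefore gives
\[
\nu_g[b^-]\le\nu_g[b]\le\nu_g[b^+]\le\nu_g[b^-]+2C\eps\,\diff t\,\diff u .
\]
By Proposition \ref{prop:levy}, $\mu_g[b^\pm]=\nu_g[b^\pm]$ almost surely. So, by Lemma \ref{lem:freeze}, $\mu_g[b]$ also lies between $\nu_g[b^-]$ and $\nu_g[b^+]$ on this set. Countably many balls $O$ cover the boundary. Hence each of $\mu_g[b]$ and $\nu_g[b]$ is at most the other plus $2C\eps\,\diff t\,\diff u$. Let $\eps\downarrow0$ along a sequence.

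A trajectory that exits at $(t,z)$ started at $x=Y^{t,z}_0$, and $J^{t,z}_0=1/J^{0,x}_t$. The left side of \eqref{eq:main} is thus
\[
\E\int F(t,z)\,p(Y^{t,z}_0)\,J^{t,z}_0\,\mu^0_D(\diff t,\diff z).
\]
Now use $\mu^0_D=\chi^0\mu_D$ and Tonelli's theorem. Points outside $\Gamma$ do not contribute, by \eqref{eq:Lzero}.

(2) Let $B\subset\partial D$ be a Borel set and put $\pi(y):=\p^y(\cC,\ Y_\theta\in B)$. Then $\pi=0$ almost everywhere on $D$ if and only if $\mu^0_D((0,\infty)\times B)=0$ almost surely. In that case the same holds for every $\mu^s_D$, by the stationarity of the increments, and hence for $\mu_D$. Conversely, $\mu^0_D\le\mu_D$. By (1) and \eqref{eq:Lzero}, $\mu_D((0,\infty)\times B)$ vanishes almost surely if and only if $\sigma(B\cap\Gamma)=0$. Therefore
\begin{equation}\label{eq:pi}
\pi=0\text{ almost everywhere on }D\quad\Longleftrightarrow\quad\sigma(B\cap\Gamma)=0 .
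\end{equation}

(3) By the Markov property, $\E^x[1-e^{-\theta};\cC,\ Y_\theta\in B]=\int_D\pi(y)\,G(x,\diff y)$. Since $\theta>0$, both claims follow from \eqref{eq:pi}.
\end{proof}

The risk of never acting is $U(\theta,\gamma)=\E^pe^{-q\theta}$. Proposition \ref{prop:alarm} and Theorem \ref{thm:main} now show how much of it can be removed at no cost.

\begin{corollary}
Under the assumptions of Section \ref{ss:problem},
\[
\lim_{\gamma\to\infty}\inf_{\tau\in\cS}U(\tau,\gamma)=\E^pe^{-q\theta}-\int_\Gamma\E\Big[\int_0^\infty e^{-qt}p(Y^{t,z}_0)J^{t,z}_0\chi^0(t,z)\,L[Z^z](\diff t)\Big]\sigma(\diff z).
\]
If $p>0$ almost everywhere on $D$, this limit is smaller than the risk of never acting if and only if $\sigma(\Gamma)>0$.
\end{corollary}

\begin{remark}
Let $D$ be convex and $b$ constant. Then $J=1$, and $\chi^0(t,z)=1$ forces $Z^z_s<Z^z_t$ for all $s<t$. By Lemma \ref{lem:local}(1) in dimension one, $L[Z^z]$ may be replaced in \eqref{eq:main} by the diffuse part of $\diff\sup_{s\le t}Z^z_s$. This is the local time of $Z^z$ at its maximum, multiplied by the drift of the ladder height process.
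\end{remark}

\begin{remark}
Some condition on the starting point is needed in Theorem \ref{thm:main}(3). For a deterministic motion, the exit law from a given point is a single atom.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Jump diffusions}
Let $X_t$ be the sum of $c_0t$, a Brownian motion with covariance $\Sigma$, and a pure jump process of bounded variation. Only cases (a) and (b) can occur, so
\[
\Gamma=\{z:\Sigma n(z)\ne0\}\cup\{z:n(z)\cdot(c_0+b(z))>0\}.
\]
The jumps play no part in this classification. The matrix $\Sigma$ may have any rank, so the example includes models in which some balance sheet items carry no diffusive noise.

\subsection{Stable models and the shape of the requirement}
Let $X$ be strictly $\alpha$-stable with $1<\alpha<2$, and not confined to a hyperplane. Every direction falls under case (c), with $\Pi^\pm_n(r)=c_n^\pm r^{-\alpha}$, and \eqref{eq:vigon} holds if and only if $c^+_n=0$. Whatever the drift $b$,
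\[
\Gamma=\{z:n(z)\cdot y\le0\text{ for all }y\in\operatorname{supp}\Pi\}.
\]

For instance, let $d=2$ and let the coordinates be independent, the first spectrally negative and the second symmetric. The only normal that passes the test is $(1,0)$. From a positive initial density, the process creeps out of the square $(0,1)^2$ with positive probability, and only through one side. It does not creep out of a disc, nor out of the same square turned by a small angle.

For $d=1$ and $b(y)=-ay$, the process $Y$ is a stable Ornstein--Uhlenbeck process, which has transition densities. If it has jumps of both signs, Theorem \ref{thm:main}(3) shows that it creeps through no level from any starting point, as conjectured in \cite[Section 4]{CP}.

Creeping can also occur without a Gaussian part when there are jumps in all directions. Let $1<\alpha'<\alpha<2$. Let $X$ be the independent sum of a rotation invariant $\alpha'$-stable process and a spectrally negative $\alpha$-stable process along the first axis. When $n_1>0$, the integrand of \eqref{eq:vigon} is of order $r^{\alpha-\alpha'-1}$ near zero. Otherwise it is at least of order $1/r$. Hence $\Gamma=\{z:n_1(z)>0\}$.

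\subsection{Regularity of the boundary}
Theorem \ref{thm:main} covers $C^{1,1}$ domains. We finish by showing that \eqref{eq:criterion} fails for a domain that is $C^{1,\beta}$ for every $\beta<1$.

Construct a Cantor set $E\subset[0,1]$ as follows. At stage $k\ge1$, remove an open gap of length $l_k:=2^{-k}(k+1)^{-2}$ from the middle of each of the $2^{k-1}$ remaining intervals. The gaps have total length less than $1/2$, so $E$ has positive measure. Fix a smooth $\psi\ge0$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and let $a_k:=k4^{-k}$. On a gap of stage $k$ with center $v$, put $g(u):=a_k\psi((u-v)/l_k)$. Put $g:=0$ elsewhere. For every $\beta<1$ the sequence $a_k/l_k^{1+\beta}$ is bounded. Hence $g\in C^{1,\beta}$, with $g=g'=0$ on $E$.

Let $D=D_g$, $b=0$ and $X_t=(W_t,t)$, where $W$ is a standard Brownian motion. On $B:=E\times\{0\}$ we have $Z^z_t=t$, so $\sigma(B\cap\Gamma)>0$. From $x\in D$, an exit through $B$ can occur only at time $T=-x_2$. Since $\sqrt{a_k}/2^{-k}\to\infty$, with probability tending to one the range of $W$ over $[T-a_k,T]$ contains $[W_T-2^{1-k},W_T+2^{1-k}]$. Every point of $E$ lies within $2^{1-k}$ of the center of a gap of stage $k$. So on this event, if $x_1+W_T\in E$, the first coordinate visits such a center at some time in $[T-a_k,T)$. At that time the process is outside $D$. Therefore $\p^x(\cC,\ Y_\theta\in B)=0$ for every $x\in D$.

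\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:grid}}
Let $\Lambda$ be the Lipschitz constant of $b$. For $\eta>0$, Gronwall's inequality gives
\[
\big|Y^{0,x+\eta e_d}_s-Y^{0,x}_s-\eta e_d\big|\le\eta(e^{\Lambda s}-1).
\]
Under either hypothesis we can thus choose $\delta_0$ so that $\varphi(Y^{0,x+\eta e_d}_s)\ge\varphi(Y^{0,x}_s)+\eta/2$ for $s\le\delta_0$. For fixed $t\le\delta$, the function $x\mapsto\sup_{s\le t}\varphi(Y^{0,x}_s)$ then vanishes at most once on each line parallel to $e_d$. Hence, for almost every $x\in D_g$, it is nonzero for every point $t$ of every grid.

Fix such an $x$, and let $\theta_l\ge\theta$ be the first point of the $l$-th grid at which $Y^{0,x}\notin D_g$, or $\infty$ if there is none. If $t$ is a grid point and $\theta\le t$, the supremum above is positive. By right-continuity, $\theta_l\le t$ for large $l$. Thus $\theta_l\downarrow\theta$ if $\theta\le\delta$, and $\theta_l=\infty$ otherwise.

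Substituting $y=Y^{0,x}_{t_j}$ in the $j$-th term turns the sum in the lemma into
\[
\int_{D_g}F(\theta_l,Y^{0,x}_{\theta_l})\,J^{0,x}_{\theta_l}\,1_{\{\theta_l\le\delta\}}\diff x .
\]
Only a bounded set of points $x$ contributes. The claim follows from right-continuity and dominated convergence.\qed

\subsection{Proof of Lemma \ref{lem:compare}}
We treat the case where $g+Q$ is convex. Let $\tilde\mu^s$ be the image of $\tilde\mu^s_{D_g}$ under $(t,y)\mapsto(t,y')$, and let
\[
\tilde\nu^s(\diff t,\diff u):=\diff_t\Big(\sup_{s\le r\le t}N(u)\cdot X_r\Big)\,\diff u .
\]
Restricting these measures to $\T$ and restarting them on the $k$-th dyadic partition gives measures $\mu_k\uparrow\mu_g$ and $\nu_k\uparrow\nu_g$. Define $\Xi:=(\mu_g-\nu_g)^+$ through the densities with respect to the $\sigma$-finite measure $\mu_g+\nu_g$. Then $\mu_g\le\nu_g+\Xi$ and $\Xi\le\mu_g$.

\smallskip\noindent\emph{Step 1: one short interval.}
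Fix an open cube $O\subset\R^{d-1}$ and $r>0$. Remove from $X$ its jumps of size greater than $2r$. What remains has the form $X^{(r)}_t=M_t+c_rt$, where $M$ is a square integrable martingale with
\[
\E Q(M'_\delta)=\delta v_r,\qquad v_r:=\tr(Q\Sigma')+\int_{|y|\le2r}Q(y')\,\Pi(\diff y).
\]
Take $f_j=X^{(r)}_{t_j}$. For fixed $(\lambda,w)$, the times $t_{T_i}$, set equal to $\delta$ when there is no $i$-th record, are stopping times. The increments of $M$ between them are orthogonal. Using $Q(v+\tilde v)\le2Q(v)+2Q(\tilde v)$, we obtain
\begin{equation}\label{eq:EV}
\E V(\lambda,w)\le2\delta v_r+2\delta^2Q(c_r').
\end{equation}

By Lemma \ref{lem:grid}, the measures with density $m^1_j(u)$ at time $t_j$, computed from $X$, converge vaguely to $\tilde\mu^0$ on $[0,\delta]\times\R^{d-1}$. (The coordinate $y_d$ that we integrated out stays bounded when $u$ does.) The same lemma in dimension one, with dominated convergence in $u$, shows that the measures with density $m^0_j(u)$ converge to $\tilde\nu^0$. The mass that the positive part of a signed measure gives to an open set is lower semicontinuous under vague convergence. On the event $\Omega_{r,\delta}:=\{\sup_{t\le\delta}|X_t|\le r\}$ we have $X=X^{(r)}$ on $[0,\delta]$. Lemma \ref{lem:records}, \eqref{eq:EV} and Fatou's lemma therefore give
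\begin{equation}\label{eq:block}
\E\big[(\tilde\mu^0-\tilde\nu^0)^+((0,\delta]\times O);\,\Omega_{r,\delta}\big]\le2|O_r|\big(\delta v_r+\delta^2Q(c_r')\big).
\end{equation}

\smallskip\noindent\emph{Step 2: the mean of $\Xi$.}
The bound \eqref{eq:block} persists when both measures are restricted to $\T$. Let $I$ be a dyadic interval. Apply the bound to each of its dyadic subintervals of length $\delta=2^{-k}$, and add. Let $G_k$ be the union of those subintervals $(s,s+\delta]$ on which $|X-X_s|\le r$. Then
\[
\E\,(\mu_k-\nu_k)^+(G_k\times O)\le2|I|\,|O_r|\big(v_r+2^{-k}Q(c'_r)\big).
\]
Every $t\in I\cap\T$ lies in $G_k$ for large $k$. The densities of $\mu_k$ and $\nu_k$ with respect to $\mu_g+\nu_g$ converge to those of $\mu_g$ and $\nu_g$. By Fatou's lemma, $\E\,\Xi(I\times O)\le2|I||O_r|v_r$. Letting $r\downarrow0$ gives
\begin{equation}\label{eq:meanXi}
\E\,\Xi(I\times O)\le2\tr(Q\Sigma')\,|I|\,|O| .
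\end{equation}

\smallskip\noindent\emph{Step 3: $\Xi$ is not random.}
At a time in $\T$, the running maxima of $\varphi(y+X-X_s)$ and of $N(u)\cdot X$ are continuous. So on each line parallel to $e_d$ at most one starting point exits at that time, and neither $\mu_g$ nor $\nu_g$ charges a set $\{t\}\times\R^{d-1}$.

Write $\xi:=\Xi(I\times O)=\sum_i\xi_{k,i}$, where the $\xi_{k,i}$ are the contributions of the subintervals of length $2^{-k}$. Each $\xi_{k,i}$ depends only on the increments of $X$ in its subinterval, so they are independent. Since there are no atoms in time, $\max_i\xi_{k,i}\to0$ almost surely. For $\eta>0$, the sums $\sum_i\min(\xi_{k,i},\eta)$ thus converge to $\xi$ in $L^1$, and their variances are at most $\eta\,\E\xi$. Hence $\E|\xi-\E\xi|\le(\eta\,\E\xi)^{1/2}$ for every $\eta$, and $\xi=\E\xi$ almost surely.

Let $I$ range over the dyadic intervals and $O$ over the rational cubes. We conclude from \eqref{eq:meanXi} that $\Xi\le2\tr(Q\Sigma')\,\diff t\,\diff u$ almost surely, and that $\Xi$ is almost surely equal to its mean measure.

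\smallskip\noindent\emph{Step 4: $\Xi$ is carried by the characteristic set.}
Since $\Xi\le\mu_g$, Lemma \ref{lem:local}(1) shows that $\Xi$ is carried by the random set
\[
\mathcal R:=\{(t,u):\varphi(z(u)+X_{t-\eta}-X_t)<0\text{ for all sufficiently small }\eta>0\}.
\]
Fix $t>0$ and a point $u\notin\cZ_g$ at which $g$ is differentiable. As $\eta\downarrow0$, the vector $\eta^{-1/2}(X_{t-\eta}-X_t)$ converges in law to a centered Gaussian vector with covariance $\Sigma$; see \cite[Proposition I.2]{Ber}. So $\eta^{-1/2}\varphi(z(u)+X_{t-\eta}-X_t)$ converges in law to a centered Gaussian variable with variance $N(u)\cdot\Sigma N(u)>0$. By Fatou's lemma, $\p((t,u)\in\mathcal R)\le\frac12$.

Let $S$ be a bounded Borel set of such pairs $(t,u)$. Because $\Xi$ is not random,
\[
\Xi(S)=\E\,\Xi(S\cap\mathcal R)\le\tfrac12\,\Xi(S),
\]
and so $\Xi(S)=0$. The points where $g$ is not differentiable are Lebesgue null, so $\Xi$ does not charge them either. This proves the first claim.

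If $g-Q$ is concave, take $\Xi:=(\nu_g-\mu_g)^+$ and use the second bound of Lemma \ref{lem:records}. Steps 1--3 are unchanged. In Step 4, use $\Xi\le\nu_g$ and replace $\varphi(z(u)+X_{t-\eta}-X_t)$ by $N(u)\cdot(X_{t-\eta}-X_t)$.\qed

\subsection{Proof of Proposition \ref{prop:levy}}
Lemma \ref{lem:compare} with $Q=K|\cdot|^2$ shows that, almost surely, $\mu_g$ charges no set $(0,\infty)\times E$ with $E$ Lebesgue null. The same is true of $\nu_g$. We may therefore discard a null set of points $u$.

We use Alexandrov's theorem in the following form \cite[Theorem 14.25]{Vil}. For almost every $u$ there is a symmetric matrix $H(u)$ such that, as $v\to0$,
\begin{align*}
g(u+v)&=g(u)+\nabla g(u)\cdot v+\tfrac12v\cdot H(u)v+o(|v|^2),\\
\nabla g(u+v)&=\nabla g(u)+H(u)v+o(|v|),
\end{align*}
the second expansion being taken along points of differentiability. The first $d-1$ rows of the equation $\Sigma N=0$ show that $\Sigma'\nabla g$ is constant on $\cZ_g$. Hence $\Sigma'H(u)=0$ whenever $u\in\cZ_g$ is also a density point of $\cZ_g$. By symmetry of $H(u)$, this gives
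\[
|v\cdot H(u)v|\le\|H(u)\|\,|Pv|^2,
\]
where $P$ is the orthogonal projection onto $\ker\Sigma'$.

Fix $\eps>0$. For almost every $u$ there is then an integer $k$ such that
\begin{equation}\label{eq:taylor}
|g(u+v)-g(u)-\nabla g(u)\cdot v|\le Q(v)\qquad\text{for }|v|\le1/k,
\end{equation}
where
\[
Q(v):=\begin{cases}k|v|^2,&u\notin\cZ_g,\\ k|Pv|^2+\eps|v|^2,&u\in\cZ_g.\end{cases}
\]
In the second case $\tr(Q\Sigma')=\eps\tr\Sigma'$. Up to a null set, $\R^{d-1}$ is thus a countable union of compact sets $E$ with the following properties: $E$ lies in $\cZ_g$ or in its complement; \eqref{eq:taylor} holds on $E$ with a single $k$; and $E$ has diameter less than $1/(2k)$.

For such a set $E$, define
\begin{align*}
g^-(w)&:=\sup_{u\in E}\big[g(u)+\nabla g(u)\cdot(w-u)-Q(w-u)\big],\\
g^+(w)&:=\inf_{u\in E}\big[g(u)+\nabla g(u)\cdot(w-u)+Q(w-u)\big].
\end{align*}
Both are finite. The function $g^-+Q$ is a supremum of affine functions, so it is convex. Likewise $g^+-Q$ is concave. By \eqref{eq:taylor}, $g^-\le g\le g^+$ on the $1/(2k)$-neighborhood of $E$, with equality on $E$. The three gradients therefore agree almost everywhere on $E$. It follows that on $(0,\infty)\times E$ we have $\nu_{g^-}=\nu_g=\nu_{g^+}$, and that the three characteristic sets agree on $E$ up to a null set. By Lemma \ref{lem:local}(2),
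\[
\mu_{g^+}\le\mu_g\le\mu_{g^-}\qquad\text{on }(0,\infty)\times E .
\]
Apply the first part of Lemma \ref{lem:compare} to $g^-$ and the second part to $g^+$. If $E$ is disjoint from $\cZ_g$, the error terms vanish on $(0,\infty)\times E$. If $E\subset\cZ_g$, they equal $2\eps\tr\Sigma'\,\diff t\,\diff u$ there. Taking all the sets $E$ together, almost surely
\[
\mu_g\le\nu_g+2\eps\tr\Sigma'\,\diff t\,\diff u\qquad\text{and}\qquad\nu_g\le\mu_g+2\eps\tr\Sigma'\,\diff t\,\diff u .
\]
Let $\eps\downarrow0$ along a sequence.\qed

\subsection{Proof of Lemma \ref{lem:freeze}}
Put $b_0:=b(z_0)$. Choose $r>0$ so that $|b-b_0|\le\eps$ within distance $3r$ of $z_0$, and let $O$ be the open ball of radius $r$ about $z_0$. Let $\delta$ be small enough for Lemma \ref{lem:grid}, with $\delta(|b_0|+\eps)<r$, and suppose that the oscillation of $X$ on $[0,\delta]$ is at most $r$.

Take $y\in O$ and $t\le\delta$. As $s$ decreases from $t$, the point $Y^{t,y}_s$ stays within $3r$ of $z_0$ for as long as $|\int_s^tb(Y^{t,y}_v)\diff v|\le r$. By the choice of $\delta$, this lasts until $s=0$. Hence
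\[
\big|Y^{t,y}_s-\big(y+X_s-X_t-b_0(t-s)\big)\big|\le\eps(t-s),\qquad0\le s\le t .
\]
Since $\varphi$ is $C$-Lipschitz and $\varphi(x+ae_d)=\varphi(x)+a$, it follows that
\[
\varphi\big(y+X_s-X_t-b^+(t-s)\big)\le\varphi(Y^{t,y}_s)\le\varphi\big(y+X_s-X_t-b^-(t-s)\big).
\]
So for $y\in O$, the indicator in Lemma \ref{lem:grid} for the drift $b$ is at least that for $b^-$ and at most that for $b^+$. Letting $l\to\infty$, the three measures $\tilde\mu^0_{D_g}$ are ordered in the same way on $(0,\delta]\times O$.

Restrict to $\T$, and apply this to every dyadic interval of length $\delta=2^{-k}$ on whose closure the oscillation of $X$ is at most $r$. The union of these intervals increases with $k$, and eventually contains any given point of $\T$. Letting $k\to\infty$ proves the lemma.\qed

\end{document}
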